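\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\depth}{depth}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE \bf
All Flat Outputs of Analytic Forward-Flat Discrete-Time Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We describe all analytic flat outputs of an analytic forward-flat discrete-time system around an equilibrium, for any number of inputs and without constant-rank assumptions. After appending finitely many auxiliary inputs that do not act on the system, every flat output is obtained from any other one by finitely many elementary transformations. Such a transformation replaces a single component by a function of itself and of the other components and their forward-shifts. Under an explicit regularity condition no auxiliary inputs are needed. A two-input example shows that in general they cannot be omitted.
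\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon on nonlinear continuous-time systems \cite{FLMR}. The trajectories of a flat system correspond one-to-one to the arbitrary trajectories of a flat output, which is the basis of a well-established approach to planning and tracking. For discrete-time systems, the oldest version of the concept uses forward-shifts in place of time derivatives, see e.g. \cite{KaldmaeKotta}. It is now called forward-flatness, to distinguish it from the more general notion of \cite{DKS-trajectory}, and it is the only version considered here.

Under constant-rank assumptions, the existence of a flat output is well understood. Kolar, Sch\"oberl and Diwold proved a decomposition theorem \cite{KSD-decomposition}, which led to a test by a sequence of distributions \cite{KDS-test} and to a dual test \cite{KSS-dual}. For two inputs, Diwold, Kolar and Sch\"oberl derived a triangular normal form in which a flat output is visible \cite{DKS-normalform}. These constructions produce particular flat outputs, while the recent linearization results \cite{SKS-two,SKS-multi} start from a given one. However, a flat output is far from unique, and the choice matters. It determines the quantities for which trajectories are planned, the linearizing feedback, and the singularities of the parameterization (see \cite{KLO} for the continuous-time case). It is therefore natural to ask for \emph{all} flat outputs of a system. For linear flat outputs of linear systems the answer is classical: any two of them differ by a unimodular polynomial matrix, and hence by a sequence of elementary row operations. For nonlinear systems, descriptions are known in special cases, such as the $x$-flat outputs of two-input driftless continuous-time systems \cite{LiRespondek}. We are not aware of a general description for multi-input discrete-time systems.

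In this paper we show that the linear answer has a nonlinear counterpart for every number $m$ of inputs. We consider analytic systems and analytic flat outputs, locally around an equilibrium. An elementary transformation replaces one component of a flat output by a function of this component and of the other components and their forward-shifts. The main result, Theorem~\ref{thm:main}, states that any two flat outputs are connected by finitely many such transformations, once finitely many auxiliary inputs have been appended to both. No rank condition is imposed. The transformations can be grouped into at most $(ms+1)(r+s+1)$ triangular ones, where $r$ and $s$ are the orders of the change of flat output and of its inverse. Under an explicit regularity condition, $r+s+1$ triangular transformations suffice and no auxiliary inputs are needed (Theorem~\ref{thm:regular}). For two inputs we show that a factorization without auxiliary inputs is essentially unique (Theorem~\ref{thm:two}), and we give a flat output that has no such factorization.

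The proof builds on ideas from several areas. We use a version for modules of the projection step of \cite{KDS-test}. The comparison of two flat outputs through intermediate structures follows the pattern known for automorphisms of one-sided shifts over a finite alphabet \cite{BFK,Ashley}. Singular distributions are replaced by regular ones with the bi-submersions of Androulidakis and Skandalis \cite{AS}. The final induction on a projective dimension is modeled on the proof that $K_1(R[t])=K_1(R)$ for a regular ring $R$ \cite{BHS}. The use of additional variables goes back to the theory of polynomial automorphisms \cite{Smith}.

The remaining sections proceed as follows. Section~\ref{sec:flat} introduces flat outputs and triangular transformations. In Section~\ref{sec:seq} we connect two flat outputs by sequences of possibly singular distributions. Section~\ref{sec:fact} contains the factorization theorems, and Section~\ref{sec:example} an example.

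\section{Flat Outputs of Discrete-Time Systems}\label{sec:flat}

We consider a system
\begin{equation}
x^{+}=f(x,u)\label{eq:sys}
\end{equation}
with $\dim(x)=n$ and $\dim(u)=m$, which is real analytic around an equilibrium at the origin. Let $\cO$ be the ring of germs at the origin of analytic functions of finitely many of the variables $x,u,u_{[1]},u_{[2]},\dots$. All functions in this paper are such germs. The forward-shift $\delta:\cO\to\cO$ substitutes $f(x,u)$ for $x$ and $u_{[\alpha+1]}$ for $u_{[\alpha]}$. We write $h_{[\alpha]}=\delta^{\alpha}h$ and $h_{[0,q]}=(h,h_{[1]},\dots,h_{[q]})$. The latter tuple is empty if $q<0$.

\begin{defn}\label{def:flat}
An $m$-tuple $y$ of functions vanishing at the origin is a \emph{flat output} if $x$ and $u$ are analytic functions of $y_{[0,q]}$ for some $q$.
\end{defn}

The differentials at the origin of all functions form an $\mathbb{R}[\delta]$-module of rank $m$. It is generated by the $m$ differentials $\dd y^{j}$, which therefore form a basis. Thus, the shifts $y^{j}_{[\alpha]}$ are a system of coordinates, and $\cO$ is the ring of analytic germs in finitely many of them. Once a flat output $y$ is known, the equations \eqref{eq:sys} play no further role. An $m$-tuple $z$ with $z(0)=0$ is another flat output if and only if
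\begin{equation}
z=\varphi(y_{[0,r]})\,,\qquad y=\psi(z_{[0,s]})\label{eq:yz}
\end{equation}
for some $r,s\geq0$. Differentiating the second relation with respect to $y$ shows that $\partial_{y}z$ is invertible at the origin.

\begin{defn}\label{def:tri}
Let $\eta$ be a flat output. After renumbering, split it into blocks $\eta_{1},\dots,\eta_{l}$. A \emph{triangular transformation} has the form
\begin{equation}
\hat\eta_{i}=g_{i}(\eta_{i},\eta_{1,[0,q]},\dots,\eta_{i-1,[0,q]})\,,\quad i=1,\dots,l\,,\label{eq:tri}
\end{equation}
where $g_{i}(0)=0$ and $\partial_{\eta_{i}}g_{i}(0)$ is invertible, possibly followed by a renumbering. It is \emph{static} if $l=1$. It is \emph{elementary} if it changes only a single component, as a function of this component and of the other components and their forward-shifts.
\end{defn}

By the implicit function theorem, \eqref{eq:tri} can be inverted block by block. Hence, $\hat\eta$ is a flat output and the inverse is triangular.

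Every triangular transformation is a product of elementary ones. Indeed, the blocks can be replaced one after another in the order $i=l,\dots,1$. Since invertible constant matrices are products of row operations, we may assume $\partial_{\eta_{i}}g_{i}(0)=I$. Then the components of $\eta_{i}$ can be replaced one at a time.

By \emph{auxiliary inputs} we mean additional inputs $w$ that do not occur in \eqref{eq:sys}. The extended system has the flat output $(y,w)$.

\begin{example}\label{ex:rot}
The system $x^{+}=u$ with $n=m=2$ has the flat output $y=x$. Let $R(\theta)$ denote the rotation of the plane by the angle $\theta$, and set $\rho=|y|^{2}$. The pair
\begin{equation}
z=R(\rho_{[1]})\,y=R(|u|^{2})\,x\label{eq:rot}
\end{equation}
meets $|z|^{2}=\rho$. Thus, $y=R(-|z_{[1]}|^{2})z$, and $z$ is a flat output with $r=s=1$. We return to it in Section~\ref{sec:example}.
\end{example}

For the induction in Section~\ref{sec:fact} we need a version with \emph{parameters}. These are finitely many further signals $p$ whose shifts may occur in all functions, but which are never transformed. In this case $\cO$ is the ring of germs in the variables $p_{[\alpha]},y_{[\alpha]}$, and we call $z$ a flat output if $(p,z)$ is one in the previous sense. Derivatives and differentials refer only to the variables $y_{[\alpha]}$. Parameters are allowed in Definition~\ref{def:tri} and in Lemmas~\ref{lem:desing}, \ref{lem:adapted}, \ref{lem:lift} and~\ref{lem:kernel}, and are suppressed in the notation.

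\section{Sequences of Distributions}\label{sec:seq}

\subsection{Distributions with Singularities}

Since ranks may drop at the equilibrium, we work with modules of vector fields rather than with their pointwise values. We use the following standard facts, see e.g. \cite{Matsumura}. The ring of convergent power series in $\nu$ variables is a regular Noetherian local ring. Finitely generated modules over it have projective dimension $\pd\leq\nu$, and submodules of such modules are closed in the adic topology of the maximal ideal. Adjoining variables is a flat ring extension, so it preserves exact sequences and intersections of submodules. In particular, this applies to $\delta\cO\subset\cO$.

The ring $\cO$ is an increasing union of such power series rings. Consequently, a finite homogeneous linear system over $\cO$ has a finitely generated module of solutions. Finitely presented $\cO$-modules have finite projective dimension, and they are free if this dimension is zero.

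Let $\cT$ be the $\cO$-module of finite sums $V=\sum V^{j}_{\alpha}\partial_{y^{j}_{[\alpha]}}$, and let $\cK=\Span\{\partial_{y}\}$. For $V\in\cT$ and a submodule $D\subset\cT$ we define
\begin{align*}
V^{+}&=\sum\delta(V^{j}_{\alpha})\,\partial_{y^{j}_{[\alpha+1]}}\,,\\
D^{+}&=\cK+\Span\{V^{+}:V\in D\}\,.
\end{align*}
The module $\cT$ consists of the vector fields that annihilate $\delta^{\alpha}\cO$ for some $\alpha$, and $\cK$ of those that annihilate $\delta\cO$. The field $V^{+}$ is determined modulo $\cK$ by $V^{+}(\delta h)=\delta(Vh)$. Hence, $\cT$, $\cK$ and $D^{+}$ do not depend on the flat output that serves as coordinates.

For a finite tuple $h$, let $\ker\dd h=\{V\in\cT:Vh=0\}$. A \emph{distribution} is a submodule $D\subset\cT$ that contains $\ker\dd y_{[0,q]}$ for some $q$, and for which $\cT/D$ is finitely presented. It is \emph{involutive} if $[D,D]\subset D$, and \emph{regular} if $\cT/D$ is free. Regularity is the usual assumption of constant dimension.

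By the facts above, $\ker\dd h$ is an involutive distribution. Intersections of involutive distributions are involutive distributions, and so is $D^{+}$ if $D$ is one. Moreover,
\begin{equation}
(\ker\dd h)^{+}=\ker\dd h_{[1]}\,,\qquad\cT/D^{+}\cong\cO\otimes_{\delta}(\cT/D)\,.\label{eq:plus}
\end{equation}

If auxiliary inputs $w$ are appended, we mark the objects of the extended system by a tilde and set
\[
\cW=\Span\{\partial_{w_{[\alpha]}}:\alpha\geq0\}\,,\qquad\cK_{w}=\Span\{\partial_{w}\}\,.
\]
A distribution $D$ of the original system extends to $\overline{D}=\tilde\cO D+\cW$. This operation preserves involutivity and regularity, and it commutes with intersections and with $D\mapsto D^{+}$.

\begin{lem}\label{lem:desing}
Let $\xi$ be a finite selection of the shifts of the components of a flat output, and let $D\supset\ker\dd\xi$ be an involutive submodule of $\cT$.
\begin{itemize}
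\item[a)] $D$ is generated by $\ker\dd\xi$ and by fields of the form $a(\xi)\partial_{\xi}$. Finitely many of these suffice if $D$ is a distribution or if there are no parameters.
\item[b)] If $D$ is a distribution, there exist auxiliary inputs $w$ and a tuple $\zeta(\xi,w)$ with $\partial_{\xi}\zeta(0)=I$ such that
\[
\ker\dd\zeta+\cK_{w}=\overline{D}\,.
\]
\end{itemize}
\end{lem}

The proof is given in the appendix. By part (a) and the Frobenius theorem, a regular involutive distribution has the form $\ker\dd h$, where the differentials $\dd h$ are independent at the origin. Every function that it annihilates is a function of $h$.

\subsection{Towers and Adapted Flat Outputs}

\begin{defn}\label{def:tower}
A \emph{tower} is a sequence $D=(D_{k})_{k\in\mathbb{Z}}$ of involutive distributions with
\begin{equation}
D_{k}\subset D_{k-1}\,,\qquad D_{k}+\cK=D_{k-1}^{+}\,,\label{eq:tower}
\end{equation}
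such that $D_{k}=\cT$ for $k\ll0$ and every function is annihilated by $D_{k}$ for $k\gg0$. It is \emph{regular} if all $D_{k}$ are regular. A tower $E$ is \emph{adjacent} to $D$ if
\begin{equation}
D_{k+1}\subset E_{k}\subset D_{k}\label{eq:adj}
\end{equation}
for all $k$. A \emph{chain} is a sequence of towers $D^{0},\dots,D^{\ell}$ in which $D^{j+1}$ is adjacent to $D^{j}$.
\end{defn}

The second relation in \eqref{eq:tower} says that the shift projects $D_{k}$ onto $D_{k-1}$. A flat output $\eta$ together with integer \emph{weights} $\kappa_{1},\dots,\kappa_{m}$ defines the regular tower
\begin{equation}
D_{k}=\ker\dd\{\eta^{i}_{[\alpha]}:\alpha+\kappa_{i}\leq k\}\,.\label{eq:adapted}
\end{equation}
We then call $\eta$ \emph{adapted} to $D$. In the coordinates given by $\eta$ we have
\begin{equation}
\cK\cap D_{k}=\Span\{\partial_{\eta^{i}}:\kappa_{i}>k\}\,.\label{eq:Kcap}
\end{equation}

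\begin{lem}\label{lem:adapted}
\begin{itemize}
\item[a)] Two adjacent regular towers have a common adapted flat output. In particular, every regular tower has an adapted flat output.
\item[b)] Two flat outputs adapted to the same tower differ by a triangular transformation.
\item[c)] If $D^{0},\dots,D^{\ell}$ is a chain of regular towers, $y$ is adapted to $D^{0}$, and $z$ is adapted to $D^{\ell}$, then $z$ is obtained from $y$ by $\ell+1$ triangular transformations.
\end{itemize}
\end{lem}

\begin{proof}
a) Let $E$ be adjacent to $D$, and set $D_{k+1/2}=E_{k}$. Then $D_{k}\subset D_{k-1/2}$ and $D_{k}+\cK=D_{k-1}^{+}$ hold for all $k\in\frac12\mathbb{Z}$. We construct functions $\eta^{i}$ with weights in $\frac12\mathbb{Z}$ by induction on $k$, such that \eqref{eq:adapted} holds and $\partial_{y}\eta(0)$ has full row rank. For $k\ll0$ no functions are needed.

Suppose that the functions of weight less than $k$ have been chosen. Their shifts $\eta^{i}_{[\alpha]}$ with $\alpha+\kappa_{i}\leq k$ are annihilated by $D_{k}$. For $\alpha=0$ this follows from $D_{k}\subset D_{k-1/2}$, and for $\alpha\geq1$ from $D_{k}\subset D_{k-1}^{+}$. Their differentials are independent at the origin, since $\partial_{y}\eta(0)$ has full row rank and $\eta_{[\alpha]}$ does not depend on $y_{[0,\alpha-1]}$. We complete them in an arbitrary way to a full set of independent first integrals of $D_{k}$ that vanish at the origin. The new functions get the weight $k$.

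Now suppose that a linear combination of the covectors $\dd\eta^{i}(0)$ with $\kappa_{i}\leq k$ vanishes on $\cK$. Then it vanishes on $D_{k}+\cK=D_{k-1}^{+}$. By \eqref{eq:plus}, it is a combination of the $\dd\eta^{i}_{[\alpha]}(0)$ with $\alpha\geq1$ and $\alpha+\kappa_{i}\leq k$. Because of the independence, it is trivial. Thus, $\partial_{y}\eta(0)$ still has full row rank.

In total at most $m$ functions are chosen. Since $y$ is annihilated by some $D_{k}$, it is a function of $\eta$ and its shifts. Therefore, $\eta$ has exactly $m$ components and is a flat output. It is adapted to $D$ with the weights $\lceil\kappa_{i}\rceil$, and to $E$ with the weights $\lceil\kappa_{i}-\frac12\rceil$. The last claim follows because a tower is adjacent to itself.

b) By \eqref{eq:Kcap}, the two flat outputs $\eta$ and $\hat\eta$ have the same weights up to a renumbering. A component of $\hat\eta$ of weight $k$ is annihilated by $D_{k}$, so it is a function of the $\eta^{i}_{[\alpha]}$ with $\alpha+\kappa_{i}\leq k$. Grouping the components by increasing weight gives \eqref{eq:tri}. The diagonal blocks are invertible because $\partial_{\eta}\hat\eta(0)$ is.

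c) Choose a common adapted flat output for each of the $\ell$ adjacent pairs and apply (b) to every tower.
\end{proof}

We measure the failure of regularity of a tower by
\[
\depth(D)=\max_{k}\;\pd\big(\cK/(\cK\cap D_{k})\big)\,,
\]
with $\pd(0)=0$. This number is finite, since $\cK\cap D_{k}=\cK$ for $k\ll0$ and $\cK\cap D_{k}=0$ for $k\gg0$. By \eqref{eq:tower} we have the exact sequence
\begin{equation}
0\to\cK/(\cK\cap D_{k})\to\cT/D_{k}\to\cT/D_{k-1}^{+}\to0\,.\label{eq:exact}
\end{equation}
Together with \eqref{eq:plus}, it shows by induction on $k$ that a tower of depth zero is regular. The converse follows from \eqref{eq:Kcap}.

\subsection{A Chain Between Two Flat Outputs}

For a submodule $A\subset\cT$ we define
\[
A^{-}=\{V\in\cT:V^{+}\in A+\cK\}\,.
\]
This is the module of projections of those fields of $A$ that are projectable with respect to the shift. It corresponds to the pushforward of the largest projectable subdistribution in \cite{KDS-test}. Now consider two flat outputs \eqref{eq:yz} without parameters, and set $\ell=r+s$.

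\begin{alg}\label{alg:chain}
For $j=0,\dots,\ell$ perform the following steps.\\
\textbf{Step 1}: For $k\geq0$ set
\[
A^{j}_{k}=\ker\dd\big(y_{[0,r+k]},z_{[0,j+k]}\big)\,.
\]
\textbf{Step 2}: For $k=0,-1,\dots$ set $A^{j}_{k-1}=(A^{j}_{k})^{-}$.\\
\textbf{Step 3}: Set $D^{j}_{k}=\cT$ for $k<-\ell$, and
\[
D^{j}_{k}=A^{j}_{k}\cap(D^{j}_{k-1})^{+}\quad\text{for }k\geq-\ell\,.
\]
\end{alg}

\begin{lem}\label{lem:chain}
The sequences $D^{0},\dots,D^{\ell}$ form a chain of towers of depth at most $ms$. The flat output $y$ is adapted to $D^{0}$, and $z$ is adapted to $D^{\ell}$. Moreover, $\cK\cap D^{j}_{k}=\cK\cap A^{j}_{k}$, and this module equals $\cK$ for $k<-\ell$ and vanishes for $k\geq-r$.
\end{lem}

The proof is given in the appendix.

\section{Triangular Factorization}\label{sec:fact}

\subsection{Factorization in the Regular Case}

\begin{thm}\label{thm:regular}
Let $y$ and $z$ be flat outputs related by \eqref{eq:yz}. Assume that each of the modules
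\[
\cK\cap A^{j}_{k}\,,\qquad0<j<r+s\,,\quad-r-s\leq k<-r\,,
\]
of Algorithm~\ref{alg:chain} is spanned by vector fields that are linearly independent at the equilibrium. Then $z$ is obtained from $y$ by at most $r+s+1$ triangular transformations.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:chain} and the assumption, all towers $D^{j}$ have depth zero. Hence they are regular, and Lemma~\ref{lem:adapted}(c) applies.
\end{proof}

\subsection{Factorization at an Arbitrary Equilibrium}

We now drop the regularity assumption and state the main result.

\begin{thm}\label{thm:main}
Let $y$ be a flat output of an analytic system \eqref{eq:sys} with $m$ inputs around an equilibrium. An $m$-tuple $z$ of functions in $\cO$ is a flat output if and only if there exist finitely many auxiliary inputs $w$ such that $(z,w)$ is obtained from $(y,w)$ by finitely many elementary transformations. If $y$ and $z$ are related by \eqref{eq:yz}, then $(ms+1)(r+s+1)$ triangular transformations suffice.
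\end{thm}

The idea is to lift the chain of Lemma~\ref{lem:chain} to a chain of regular towers of an extended system. The lifted chain transforms $y$ into $z$, but it also transforms the auxiliary inputs. This side effect is described by a new chain of smaller depth, and can thus be undone by induction.

\begin{defn}\label{def:cover}
Let $D$ be a tower. A tower $\tilde D$ of the system extended by auxiliary inputs $w$ \emph{covers} $D$ if for all $k$
\begin{equation}
\tilde D_{k}\subset\overline{D_{k}}\,,\qquad\tilde\cK\cap\overline{D_{k}}=(\tilde\cK\cap\tilde D_{k})+\cK_{w}\,.\label{eq:cover}
\end{equation}
\end{defn}

\begin{lem}\label{lem:lift}
Let $D^{0},\dots,D^{\ell}$ be a chain, and let $y$ be adapted to $D^{0}$. There exist auxiliary inputs $w$ and a chain of regular towers $\tilde D^{0},\dots,\tilde D^{\ell}$ of the extended system such that $\tilde D^{j}$ covers $D^{j}$ and $(y,w)$ is adapted to $\tilde D^{0}$.
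\end{lem}

\begin{proof}
We append the auxiliary inputs successively. Tildes, bars and $\cK_{w}$ always refer to all inputs appended so far. Whenever we append new inputs $v$, we assign a weight to them, and extend every finished regular tower by adding $v$ with this weight to an adapted flat output. This preserves regularity, adjacency and \eqref{eq:cover}.

We start with $\tilde D^{0}=D^{0}$. Suppose that a regular tower $\tilde D$ covers $D=D^{j}$, and let $E=D^{j+1}$. By induction on $k$ we construct regular involutive distributions $\tilde E_{k}$ with
\begin{itemize}
\item[(i)] $\tilde D_{k+1}\subset\tilde E_{k}\subset\tilde D_{k}$,
\item[(ii)] $\tilde E_{k}+\tilde\cK=\tilde E_{k-1}^{+}$,
\item[(iii)] $\tilde E_{k}\subset\overline{E_{k}}$ and $\tilde\cK\cap\overline{E_{k}}=(\tilde\cK\cap\tilde E_{k})+\cK_{w}$.
\end{itemize}
For $k\ll0$ we take $\tilde E_{k}=\tilde\cT$. Given $\tilde E_{k-1}$, consider the involutive distribution
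\[
G=\tilde E_{k-1}^{+}\cap\tilde D_{k}\cap\overline{E_{k}}\,.
\]
We first show that $G$, in place of $\tilde E_{k}$, meets (i)--(iii).

For (i), note that
\[
\tilde D_{k+1}\subset\tilde D_{k}^{+}\subset\tilde E_{k-1}^{+}\,,\qquad
\tilde D_{k+1}\subset\overline{D_{k+1}}\subset\overline{E_{k}}\,.
\]

For (ii), let $V\in\tilde E_{k-1}^{+}$. Since $\tilde E_{k-1}^{+}\subset\tilde D_{k-1}^{+}=\tilde D_{k}+\tilde\cK$, we may assume $V\in\tilde D_{k}$ after subtracting an element of $\tilde\cK$. Since $\tilde E_{k-1}^{+}\subset\overline{E_{k-1}^{+}}=\overline{E_{k}}+\tilde\cK$, we can write $V=U+Z$ with $U\in\overline{E_{k}}$ and $Z\in\tilde\cK$. Both $V$ and $U$ lie in $\overline{D_{k}}$, and so does $Z$. By \eqref{eq:cover} and $\cK_{w}\subset\overline{E_{k}}$, the decomposition can be chosen with $Z\in\tilde\cK\cap\tilde D_{k}$. Then $U=V-Z\in G$, which proves (ii).

For (iii), let $Z\in\tilde\cK\cap\overline{E_{k}}\subset\tilde\cK\cap\overline{D_{k}}$. By \eqref{eq:cover}, subtracting an element of $\cK_{w}$ moves $Z$ into $\tilde D_{k}$. It stays in $\overline{E_{k}}$ and in $\tilde\cK\subset\tilde E_{k-1}^{+}$, and thus lies in $G$. The opposite inclusion is clear.

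If $G$ is regular, we set $\tilde E_{k}=G$. Otherwise, we write $\tilde D_{k+1}=\ker\dd\xi$ according to \eqref{eq:adapted} and apply Lemma~\ref{lem:desing}(b) to $G$. This gives new auxiliary inputs $v$ and a tuple $\zeta(\xi,v)$. We assign the weight $k+1$ to $v$. Then $\tilde D_{k+1}$ becomes $\ker\dd(\xi,v)$, whereas $\tilde D_{l}$ is replaced by $\overline{\tilde D_{l}}$ for $l\leq k$. We likewise replace $\tilde E_{l}$ by $\overline{\tilde E_{l}}$ for $l<k$. Conditions (i)--(iii) persist at the levels $l<k$, and they hold for $\overline{G}$ at the level $k$. The regular distribution $\tilde E_{k}=\ker\dd\zeta$ meets
\[
\ker\dd(\xi,v)\subset\tilde E_{k}\,,\qquad\tilde E_{k}+\cK_{v}=\overline{G}\,.
\]
Since $\cK_{v}\subset\cK_{w}\subset\tilde\cK$, it inherits (i)--(iii) from $\overline{G}$.

It remains to show that only finitely many inputs are appended. Let $k_{0}$ be the largest weight of $\tilde D$ before the construction of $\tilde E$ begins. Inputs appended at levels less than $k$ have weight at most $k$. At a level $k\geq k_{0}$, \eqref{eq:Kcap} therefore gives $\tilde\cK\cap\tilde D_{k}=0$, and hence $\tilde\cK\cap G=0$. By (ii) and the analog of \eqref{eq:exact}, $\tilde\cT/G$ is an extension of the free module $\tilde\cT/\tilde E_{k-1}^{+}$ by $\tilde\cK$. Thus, $G$ is regular and no inputs are appended.

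By (i)--(iii), $\tilde E$ is a regular tower that is adjacent to $\tilde D$ and covers $E$. We take it as $\tilde D^{j+1}$.
\end{proof}

Next, we regard $y$ as additional parameters and $w$ as a flat output. For this system, the roles of $\cT$ and $\cK$ are played by $\cW$ and $\cK_{w}$.

\begin{lem}\label{lem:kernel}
Let a regular tower $\tilde D$ cover $D$, and set $N_{k}=\tilde D_{k}\cap\cW$.
\begin{itemize}
\item[a)] $N$ is a tower of the system with the additional parameters $y$, and
\[
\depth(N)\leq\max\{\depth(D)-1,0\}\,.
\]
\item[b)] If $z$ is adapted to $D$, there exists a tuple $\tilde w$ such that $(z,\tilde w)$ is adapted to $\tilde D$ and $\tilde w$ is adapted to $N$.
\end{itemize}
\end{lem}

\begin{proof}
a) We have $\tilde D_{k}=\ker\dd h$ for a finite tuple $h$, and $N_{k}$ is the kernel of $\dd h$ in $\cW$. So $N_{k}$ is an involutive distribution, and \eqref{eq:plus} gives
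\[
N_{k-1}^{+}=\cW\cap\tilde D_{k-1}^{+}=\cW\cap(\tilde D_{k}+\tilde\cK)\,.
\]
This module contains $N_{k}+\cK_{w}$. Conversely, let $V=U+Z\in\cW$ with $U\in\tilde D_{k}$ and $Z\in\tilde\cK$. Then $Z\in\tilde\cK\cap\overline{D_{k}}$, so by \eqref{eq:cover} the decomposition can be chosen with $Z\in\cK_{w}$. It follows that $U\in N_{k}$. This proves $N_{k}+\cK_{w}=N_{k-1}^{+}$. The other properties of a tower are inherited from $\tilde D$.

By \eqref{eq:cover}, the sequence
\[
0\to\frac{\cK_{w}}{\cK_{w}\cap N_{k}}\to\frac{\tilde\cK}{\tilde\cK\cap\tilde D_{k}}\to\frac{\tilde\cK}{\tilde\cK\cap\overline{D_{k}}}\to0
\]
is exact. The middle term is free by \eqref{eq:Kcap}. The right term is $\tilde\cO\otimes_{\cO}(\cK/(\cK\cap D_{k}))$ and has projective dimension at most $\depth(D)$. The left term is a first syzygy of it, which gives the bound.

b) We apply the construction of Lemma~\ref{lem:adapted}(a) to $\tilde D$. Consider the level $k$ and the components $z^{i}$ of weight $k$. They are annihilated by $\tilde D_{k}\subset\overline{D_{k}}$. In the coordinates given by $(z,w)$, the fields $\partial_{z^{i}}$ lie in $\tilde\cK\cap\overline{D_{k-1}}$. By \eqref{eq:cover}, they can be corrected by elements of $\cK_{w}$ so that they lie in $\tilde\cK\cap\tilde D_{k-1}$. The corrected fields are still dual to these $z^{i}$, and they annihilate all functions of smaller weight together with their shifts.

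Hence, these $z^{i}$ are independent of the first integrals already present, and can be included among the new functions of weight $k$. We obtain an adapted flat output $(z,\tilde w)$. Since $\cW$ consists of the fields that annihilate all shifts of $z$, intersecting \eqref{eq:adapted} with $\cW$ shows that $\tilde w$ is adapted to $N$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}:} If $(z,w)$ is obtained from $(y,w)$ by elementary transformations, then $y$ is a function of $(z,w)$ and their shifts. Neither $y$ nor $z$ depends on $w$. Setting $w$ and its shifts to zero shows that $z$ is a flat output.

For the converse we prove the following claim, in which parameters $p$ are allowed. \emph{Let $D^{0},\dots,D^{\ell}$ be a chain of towers of depth at most $d$, with $y$ adapted to $D^{0}$ and $z$ adapted to $D^{\ell}$. Then, for suitable auxiliary inputs $w$, the flat output $(z,w)$ is obtained from $(y,w)$ by $(d+1)(\ell+1)$ triangular transformations.}

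For $d=0$ this is Lemma~\ref{lem:adapted}(c). Let $d\geq1$. Choose $w$ and $\tilde D^{0},\dots,\tilde D^{\ell}$ by Lemma~\ref{lem:lift}, and choose $(z,\tilde w)$ adapted to $\tilde D^{\ell}$ by Lemma~\ref{lem:kernel}(b). By Lemma~\ref{lem:adapted}(c), $\ell+1$ triangular transformations achieve
\begin{equation}
(y,w)\longrightarrow(z,\tilde w)\,.\label{eq:first}
\end{equation}
By Lemma~\ref{lem:kernel}, the towers $N^{j}=\tilde D^{j}\cap\cW$ form a chain of depth at most $d-1$ for the system with the parameters $(p,y)$. The flat output $w$ is adapted to $N^{0}$, and $\tilde w$ is adapted to $N^{\ell}$. By induction, there exist further auxiliary inputs $w'$ and $d(\ell+1)$ triangular transformations with the parameters $(p,y)$ that turn $(w,w')$ into $(\tilde w,w')$.

In the functions that define these transformations, we express $y$ by $p$, $z$ and their shifts. They then become triangular transformations with the parameters $p$ and with an unchanged first block $z$. Their inverses achieve
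\begin{equation}
(z,\tilde w,w')\longrightarrow(z,w,w')\,.\label{eq:second}
\end{equation}
Performing \eqref{eq:first} with $w'$ unchanged, and then \eqref{eq:second}, proves the claim.

By Lemma~\ref{lem:chain}, the claim applies to any two flat outputs with $\ell=r+s$ and $d=ms$. Finally, every triangular transformation is a product of elementary ones. \hfill$\blacksquare$

\subsection{Factorization for Two-Input Systems}

For $m=2$, factorizations without auxiliary inputs have a normal form. It parallels the classical one for polynomial automorphisms of the plane \cite{vanderKulk}. Let $\mathcal{S}$ be the group of static transformations, and $\mathcal{B}$ the group of triangular transformations
\[
(\eta^{1},\eta^{2})\mapsto\big(h(\eta^{1}),\,g(\eta^{2},\eta^{1}_{[0,q]})\big)\,.
\]
The \emph{order} of a transformation is the highest shift on which it actually depends.

\begin{thm}\label{thm:two}
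Let $m=2$, and let $z$ be obtained from $y$ by elementary transformations without auxiliary inputs. Then
\begin{equation}
z=S_{\nu}T_{\nu}\cdots S_{1}T_{1}S_{0}\,y\label{eq:word}
\end{equation}
with $S_{i}\in\mathcal{S}$, $T_{i}\in\mathcal{B}\setminus\mathcal{S}$, and $S_{i}\notin\mathcal{B}$ for $0<i<\nu$. This representation is unique up to moving elements of $\mathcal{S}\cap\mathcal{B}$ between neighboring factors. The order $q$ of $z$ is the sum of the orders of the $T_{i}$. If $q\geq1$, then $z$ is annihilated by a vector field $a(y_{[q]})\partial_{y_{[q]}}$ with $a(0)\neq0$.
\end{thm}

\begin{proof}
Up to exchanging the two components, every elementary transformation lies in $\mathcal{B}$. Merging neighboring factors that lie in the same group gives \eqref{eq:word}.

Let $\nu\geq1$, and use $\eta=S_{0}y$ as coordinates. We say that a flat output $(b^{1},b^{2})$ has the property $(P_{q})$ if it has order $q$, is independent of $\eta^{2}_{[q]}$, and only $b^{2}$ depends on $\eta^{1}_{[q]}$. The flat output $T_{1}\eta$ has this property, where $q$ is the order of $T_{1}$.

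Suppose that $b$ has $(P_{q})$, and let $c=Sb$ with $S\in\mathcal{S}\setminus\mathcal{B}$. The first component of $S$ depends on $b^{2}$. Since $\cO$ has no zero divisors, $c^{1}$ depends on $\eta^{1}_{[q]}$, while $c$ is independent of $\eta^{2}_{[q]}$. If $T\in\mathcal{B}$ has order $q'\geq1$, the derivative of the second component of $Tc$ with respect to $\eta^{1}_{[q+q']}$ is
\[
\partial_{c^{1}_{[q']}}g\cdot\delta^{q'}\big(\partial_{\eta^{1}_{[q]}}c^{1}\big)\neq0\,.
\]
Hence, $Tc$ has $(P_{q+q'})$. By induction, and since $S_{\nu}$ is static and invertible, $z$ has the stated order $q$ and is annihilated by $\partial_{\eta^{2}_{[q]}}$. This is the required vector field.

In particular, no product \eqref{eq:word} with $\nu\geq1$ is the identity. Thus, the group generated by $\mathcal{S}$ and $\mathcal{B}$ is their free product amalgamated over $\mathcal{S}\cap\mathcal{B}$, and uniqueness is the normal form theorem for such products \cite{Serre}.
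\end{proof}

\section{Example}\label{sec:example}

We illustrate the results with the flat output \eqref{eq:rot} of Example~\ref{ex:rot}. Since $r=s=1$, Algorithm~\ref{alg:chain} yields three towers. The outer ones belong to $y$ and $z$, and the middle one is
\[
D^{1}_{k}=\ker\dd\big(y_{[0,k+1]},\rho_{[k+2]}\big)\,,\qquad k\geq-2\,.
\]
The module
\[
\cK\cap D^{1}_{-2}=\Span\{y^{1}\partial_{y^{2}}-y^{2}\partial_{y^{1}}\}
\]
is nonzero, but vanishes at the origin. Thus, the tower has depth one and Theorem~\ref{thm:regular} does not apply.

In fact, no factorization without auxiliary inputs exists. Otherwise, by Theorem~\ref{thm:two}, a vector field $a(y_{[1]})\partial_{y_{[1]}}$ with $a(0)\neq0$ would annihilate $z$. By \eqref{eq:rot} it would then annihilate $\rho_{[1]}$, which means
\[
a^{1}y^{1}_{[1]}+a^{2}y^{2}_{[1]}=0\,.
\]
The linear terms of this identity give $a(0)=0$, a contradiction.

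The flow of the singular vector field is the rotation. Hence, the construction of Lemma~\ref{lem:desing}(b) calls for one auxiliary input $w$ and the new variables $\zeta=R(-w)y$. With them we obtain the four triangular transformations
\begin{align*}
(y,w)&\to(\zeta,w)\,, & \zeta&=R(-w)\,y\,,\\
(\zeta,w)&\to(\zeta,\tilde w)\,, & \tilde w&=w+|\zeta_{[1]}|^{2}\,,\\
(\zeta,\tilde w)&\to(z,\tilde w)\,, & z&=R(\tilde w)\,\zeta\,,\\
(z,\tilde w)&\to(z,w)\,, & w&=\tilde w-|z_{[1]}|^{2}\,,
\end{align*}
where we have used $|\zeta|=|y|=|z|$. The first three correspond to \eqref{eq:first} and the last one to \eqref{eq:second}. In this simple case the result has the same pattern as Smith's factorization of exponential automorphisms \cite{Smith}.

\section{Conclusion}

We have described all analytic flat outputs of an analytic forward-flat system around an equilibrium. Starting from a single one, for instance the one displayed by the normal form of \cite{DKS-normalform}, all others arise by elementary transformations after appending auxiliary inputs. This holds for any number of inputs and without rank conditions. Auxiliary inputs are not needed under the regularity condition of Theorem~\ref{thm:regular}, but can be necessary without it.

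Our argument does not bound the number of auxiliary inputs in terms of $m$ alone. It also does not cover smooth systems at singular equilibria, since it relies on finite free resolutions. Finally, it uses in an essential way that all flat outputs share the module $\cK$. No claim is therefore made for flat outputs that involve both forward- and backward-shifts, or for continuous-time systems.

\appendix

\subsection{Proof of Lemma \ref{lem:desing}}

a) Denote the remaining shifts of the flat output by $\theta$, so that $\ker\dd\xi=\Span\{\partial_{\theta}\}$. Let $V=a\,\partial_{\xi}\in D$, and let $\cO_{0}$ be a ring of convergent power series in finitely many variables that contains the coefficients $a$. The $\cO_{0}$-module $D_{0}=D\cap\cO_{0}\{\partial_{\xi}\}$ is closed in the adic topology. It is stable under the derivatives $\partial_{\theta}$, since these are Lie brackets with elements of $D$. Hence, it contains
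\[
V|_{\theta=0}=\sum_{\mu}\frac{(-\theta)^{\mu}}{\mu!}\,\partial_{\theta}^{\mu}V\,,
\]
where $\mu$ runs over multi-indices. In the same way, it contains all Taylor coefficients $\partial_{\theta}^{\mu}V|_{\theta=0}$. The submodule generated by these coefficients is closed as well, so it contains $V$. This proves the first claim.

If $D$ is a distribution, then $D/\ker\dd\xi$ is finitely generated, so finitely many of these fields suffice. Without parameters, this follows because $\mathbb{R}\{\xi\}$ is Noetherian.

b) Let $V_{1},\dots,V_{\nu}$ be generators as in (a). By involutivity, $[V_{i},V_{j}]=\sum_{l}c_{ij}^{l}V_{l}$. After setting $\theta=0$, we may assume that the $c_{ij}^{l}$ depend only on $\xi$ and the parameters. Let $\phi^{i}_{t}$ be the flow of $V_{i}$. For fixed $i$, the fields $(\phi^{i}_{t})_{*}V_{j}$ solve the linear differential equation
\[
\partial_{t}(\phi^{i}_{t})_{*}V_{j}=-\sum_{l}(c_{ij}^{l}\circ\phi^{i}_{-t})\,(\phi^{i}_{t})_{*}V_{l}\,.
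\]
Therefore, they are linear combinations of $V_{1},\dots,V_{\nu}$ with an analytic coefficient matrix that is the identity for $t=0$.

Following \cite{AS}, we introduce $w=(w^{1},\dots,w^{\nu})$ and define $\zeta(\xi,w)$ by
\[
\xi=\phi^{1}_{w^{1}}\circ\dots\circ\phi^{\nu}_{w^{\nu}}(\zeta)\,.
\]
Then $\zeta(\xi,0)=\xi$. The derivative of the right-hand side with respect to $w^{i}$ is
\[
(\phi^{1}_{w^{1}}\circ\dots\circ\phi^{i-1}_{w^{i-1}})_{*}V_{i}=\sum_{j}M_{i}^{j}(\xi,w)V_{j}
\]
with an analytic matrix $M$ that meets $M(\xi,0)=I$. Thus, $\ker\dd\zeta$ is spanned by the fields $\partial_{\theta}$, the fields $\partial_{w_{[\alpha]}}$ with $\alpha\geq1$, and the fields $\partial_{w^{i}}+\sum_{j}M_{i}^{j}V_{j}$. Since $M$ is invertible, adding $\cK_{w}$ gives $\overline{D}$.

\subsection{Proof of Lemma \ref{lem:chain}}

First, we collect properties of the operation $A\mapsto A^{-}$. It is monotone, and for every submodule $B$
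\begin{equation}
B\subset A^{-}\iff B^{+}\subset A+\cK\,.\label{eq:galois}
\end{equation}
Let $A$ be an involutive distribution and $V_{1},V_{2}\in A^{-}$. There exist $U_{i}\in A$ with $U_{i}(\delta h)=\delta(V_{i}h)$ for all $h$. Then $[U_{1},U_{2}](\delta h)=\delta([V_{1},V_{2}]h)$, so $A^{-}$ is involutive. Furthermore,
\begin{equation}
(\ker\dd y_{[0,q]})^{-}=\ker\dd y_{[0,q-1]}\label{eq:minus}
\end{equation}
holds for every flat output. By monotonicity and Lemma~\ref{lem:desing}(a), $A^{-}$ is again a distribution. Hence, all $A^{j}_{k}$ and $D^{j}_{k}$ are involutive distributions.

From \eqref{eq:yz} and \eqref{eq:minus} we get
\begin{equation}
A^{0}_{k}=\ker\dd y_{[0,r+k]}\,,\qquad A^{\ell}_{k}=\ker\dd z_{[0,\ell+k]}\label{eq:ends}
\end{equation}
for all $k\in\mathbb{Z}$. Next, we show that
\begin{equation}
(A^{j}_{k-1})^{+}\subset A^{j}_{k}+\cK\,.\label{eq:pre}
\end{equation}
For $k\leq0$ this follows from \eqref{eq:galois}. For $k\geq1$, let $V\in A^{j}_{k-1}$ and form $V^{+}$ in the coordinates given by $y$. It annihilates $y_{[0,r+k]}$ and $z_{[1]},\dots,z_{[j+k]}$. It also annihilates $z$, which is a function of $y_{[0,r]}$. So $V^{+}\in A^{j}_{k}$.

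For $j<\ell$ we have
\begin{equation}
A^{j}_{k+1}\subset A^{j+1}_{k}\subset A^{j}_{k}\,.\label{eq:Aadj}
\end{equation}
For $k\geq0$ this is clear from Step~1. For $k=-1$, \eqref{eq:pre} and \eqref{eq:galois} give
\[
A^{j}_{0}\subset(A^{j}_{1})^{-}\subset(A^{j+1}_{0})^{-}\subset(A^{j}_{0})^{-}\,.
\]
For smaller $k$, it follows by monotonicity. In particular, $A^{\ell}_{k}\subset A^{j}_{k}\subset A^{0}_{k}$, and thus $A^{j}_{k}=\cT$ for $k<-\ell$.

Now we turn to Step~3. By induction on $k$, the inclusions \eqref{eq:Aadj} carry over to the $D^{j}_{k}$, and \eqref{eq:ends} gives $D^{0}=A^{0}$ and $D^{\ell}=A^{\ell}$. So $y$ and $z$ are adapted to the outer towers, all sequences are nested, and consecutive ones meet \eqref{eq:adj}. Because of $D^{j}_{k}\subset A^{0}_{k}$, every function is annihilated for $k\gg0$. Since
\[
\cK\subset(D^{j}_{k-1})^{+}\subset(A^{j}_{k-1})^{+}\subset A^{j}_{k}+\cK\,,
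\]
the modular law yields
\[
D^{j}_{k}+\cK=(A^{j}_{k}+\cK)\cap(D^{j}_{k-1})^{+}=(D^{j}_{k-1})^{+}\,.
\]
Thus, the $D^{j}$ form a chain of towers, and $\cK\cap D^{j}_{k}=\cK\cap A^{j}_{k}$.

For $k\geq-r$, the latter module is contained in $\cK\cap\ker\dd y=0$. For $-\ell\leq k<-r$, we have $A^{j}_{k}\supset\ker\dd z_{[0,s-1]}$ by \eqref{eq:ends}. We apply Lemma~\ref{lem:desing}(a) with $\xi=z_{[0,s-1]}$ and use $\cK=\Span\{\partial_{z}\}$. This shows that $\cK/(\cK\cap A^{j}_{k})$ arises by a flat ring extension from a finitely generated module over the ring of convergent power series in $ms$ variables. Its projective dimension is therefore at most $ms$.

\end{document}
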